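# ESTIMATING THE SIZE OF A DERIVATIVE JUMP AT AN UNKNOWN POINT

Claude

*Autonomous unpublished manuscript*

> The size of a jump in the $\nu$th derivative of a regression function is to be estimated when its location is unknown and higher derivatives may jump at the same point. The design is equispaced, the errors are Gaussian with known variance, and the two pieces have Hölder smoothness $s>\nu$. With no lower bound on the jump, the minimax rate is found for all $\nu$ and $s$. It is polynomially slower than the rate for a known location exactly when $s>\nu+1$. For a change of slope it is $n^{-1/5}$ for every $s>2$, and the exact constant is obtained. For $\nu\ge1$ and $s>\nu+1$, we also determine how large the jump must be for the known-location rate to be attainable.

*AMS Subject Classification:* Primary 62G20; Secondary 62G08, 62C20.

*Key words and phrases:* Change-point, kink, minimax risk, exact constant, nonparametric regression.

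**1. Introduction.** We ask how accurately the size of a cusp, or more generally of a jump in some derivative, can be estimated when its location is unknown. Müller (1992) treated functions in which a single derivative jumps. Eubank and Speckman (1994) argued that a change of slope will often come with a change of curvature, and they allowed the second derivative to jump too. They estimated the change of slope at the rate $n^{-1/5}$. Their Theorem 3 shows that, for a fixed function, estimating the location has no first order effect. One would expect smoother pieces to give faster rates, with the location still costing nothing. We show that in the minimax sense the jump in curvature defeats both expectations.

The observations are
$$z_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma$ is known. Fix an integer $\nu\ge0$ and real numbers $s>\nu$ and $L>0$, and put $m=\lceil s\rceil-1$. Let $\Sigma(s,L)$ be the set of functions $f$ on $[0,1]$ with $|f^{(k)}|\le L$ for $0\le k\le m$ and $|f^{(m)}(t)-f^{(m)}(t')|\le L|t-t'|^{s-m}$. The class $\mathcal G$ consists of the functions
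$$g=g_-1_{[0,\tau)}+g_+1_{[\tau,1]},\qquad g_\pm\in\Sigma(s,L),\quad \tau\in[\tfrac14,\tfrac34],$$
with $g_-^{(k)}(\tau)=g_+^{(k)}(\tau)$ for $0\le k<\nu$. The parameter of interest, which may be zero, is
$$\beta=\beta(g)=g_+^{(\nu)}(\tau)-g_-^{(\nu)}(\tau).$$
The setting of Eubank and Speckman corresponds to $\nu=1$, $s=2$.

If $\tau$ is known, one-sided local polynomials estimate $\beta$ at the classical rate $n^{-(s-\nu)/(2s+1)}$ (cf. Stone, 1980). If $\tau$ is unknown and $s>\nu+1$, we show that the minimax rate over $\mathcal G$ is
$$n^{-1/3}\ \ (\nu=0),\qquad n^{-1/5}\ \ (\nu=1),\qquad n^{-(s-\nu+2)/(6s+3)}\ \ (\nu\ge2).$$
For $\nu\ge1$ and $s>\nu+1$, the magnitude $|\beta|$ has the faster rate $n^{-(s-\nu+1)/(4s+2)}$. In that case the known-location rate is attainable over $\{|\beta|\ge b_n\}$ if and only if $b_n$ is at least of order $n^{-1/(2s+1)}$. The estimators are defined in Section 2, the theorems are stated in Section 3, and most of the proofs are in Section 4.

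For a cusp the obstruction is easy to describe. Two curves of different curvature that cross at a small angle cross again nearby, at the opposite angle. Suppose that
$$g_+(t)-g_-(t)=\tfrac D2(t-\tau_1)(t-\tau_2),\qquad \tau_2=\tau_1+\ell. \tag{2}$$
Passing from $g_-$ to $g_+$ at $\tau_1$ or at $\tau_2$ gives continuous functions $g_1$ and $g_2$ with
$$\beta(g_1)=-\beta(g_2)=-D\ell/2,\qquad \int(g_1-g_2)^2=D^2\ell^5/120. \tag{3}$$
These cannot be told apart reliably when $\ell$ is of order $n^{-1/5}$, although the pieces are parabolas. We prove that for $s>2$ this choice between two crossings accounts for the whole first order minimax risk, constant included.

The earlier results on jump sizes known to us find no polynomial cost for the unknown location. Besides the two papers above, Porter and Yu (2015) reach this conclusion for a fixed jump in regression discontinuity designs. Goldenshluger, Tsybakov and Zeevi (2006) obtain minimax rates for $\tau$, and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) and Bengs and Holzmann (2019) also treat the size. Those optimality results concern jumps bounded away from zero, a regime which is the easiest case of our Theorem 2.

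Related effects are known for the *location* in parametric models. Feder (1975) showed that tangency of the segments slows its estimation. Cube-root rates in segmented linear regression are due to Hidalgo, Lee and Seo (2019) and Chen (2021), and our lower bound for $\nu=0$, $s>1$ rests on the same mechanism. Yu, Chatterjee and Xu (2022) treat location for piecewise polynomials. Yang and Wu (2026) derive exact minimax constants for other parametric models near nonidentification by maximizing over local Gaussian problems, as we do in Theorem 4.

**2. Local Least Squares Estimation of the Jump.** For an interval $J$ write $\langle f_1,f_2\rangle_J=\sum_{t_i\in J}f_1(t_i)f_2(t_i)$ and $\|f\|_J^2=\langle f,f\rangle_J$, regarding $z$ and $\varepsilon$ as functions on the design. The subscript is dropped when $J=[0,1]$.

Choose a bandwidth $h$ with $h\to0$ and $nh\to\infty$. The *windows* are the intervals
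$$W_j=[(j-2)h,(j+2)h],\qquad V_j=[(j-4)h,(j+4)h],$$
for the integers $j$ with $V_j\subset[0,1]$. For a window $W$, let $W^\circ$ be the closed interval left after removing a length $h$ from each end.

Let $\mathcal S(W)$ be the set of triples $G=(Q_-,Q_+,u)$ in which $u\in W^\circ$, the $Q_\pm$ are polynomials of degree at most $m$, and $q=Q_+-Q_-$ satisfies $q^{(k)}(u)=0$ for $k<\nu$. We also write $G$ for the function $Q_-1_{\{t<u\}}+Q_+1_{\{t\ge u\}}$, whose jump is $\beta(G)=q^{(\nu)}(u)$. Let $\hat g_W$ be a measurably chosen minimizer of
$$\|z-G\|_W^2,\qquad G\in\mathcal S(W). \tag{4}$$
A minimizer exists for large $n$. The criterion is coercive in $Q_\pm$, it is continuous if $\nu\ge1$, and if $\nu=0$ it depends on $u$ only through a split of the design points.

Given a threshold $\kappa$, call $W_j$ *flagged* if the polynomial $q$ belonging to $\hat g_{W_j}$ satisfies $\sup_{W_j}|q|>\kappa(nh)^{-1/2}$. If no window is flagged, put $\hat\beta=0$. Otherwise take the first flagged $j$, put $V=V_j$, and compute $\hat g=\hat g_V=(\hat Q_-,\hat Q_+,\hat\tau)$. Then $\hat\beta$ is $\beta(\hat g)$ truncated to $[-\log n,\log n]$.

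For $\nu=1$ and $m=2$ we need a refinement. Suppose that $\hat q=\hat Q_+-\hat Q_-$ is not identically zero and has a second zero $\check\tau\ne\hat\tau$ in $V^\circ$. The *mirror fit* $\check g=(\hat Q_-,\hat Q_+,\check\tau)$ then lies in $\mathcal S(V)$, and $\beta(\check g)=-\beta(\hat g)$. Define
$$\tilde\beta=\hat\beta\tanh(\Lambda/2),\qquad \Lambda=\frac{\|z-\check g\|_V^2-\|z-\hat g\|_V^2}{2\sigma^2}. \tag{5}$$
In all other cases put $\tilde\beta=\hat\beta$.

Criterion (4) is a local version of the joint least squares in $(\tau,\beta)$ of Eubank and Speckman, with the higher order jumps added to the parametric part. Formula (5) averages the two fits with likelihood weights. It is the familiar Bayes rule for a symmetric two-point prior (cf. Casella and Strawderman, 1981).

**3. The Main Results.** For a functional $\theta$ and a class $\mathcal F$, let
$$R_n(\theta,\mathcal F)=\inf_T\sup_{g\in\mathcal F}\{E_g(T-\theta(g))^2\}^{1/2},$$
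where $T$ ranges over all estimators. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$. Put
$$\gamma=s-\nu,\qquad h_0=n^{-1/(2s+1)},$$
so that the known-location rate is $h_0^\gamma$.

THEOREM 1. *For all $\nu\ge0$ and $s>\nu$ we have $R_n(\beta,\mathcal G)\asymp r_n$, where*
$$r_n=\begin{cases}(\log n/n)^{\gamma/(2s+1)},& s\le\nu+1,\\ n^{-1/(2\nu+3)},& s>\nu+1,\ \nu\le1,\\ h_0^{(\gamma+2)/3},& s>\nu+1,\ \nu\ge2.\end{cases}$$
*The rate is attained by $\hat\beta$. In the first case take $h=(\log n/n)^{1/(2s+1)}$ and $\kappa=K\sqrt{\log n}$, with $K$ a sufficiently large constant. In the other cases take $h=h_0$ and $\kappa=\log n$.*

The next theorem describes the passage from small to large jumps. Let $\mathcal G_b=\{g\in\mathcal G:|\beta(g)|\ge b\}$.

THEOREM 2. *Let $\nu\ge1$ and $s>\nu+1$. Uniformly in $0\le b\le L/2$,*
$$R_n(|\beta|,\mathcal G_b)\asymp\rho_n(b):=h_0^\gamma+\frac{h_0^{\gamma+1}}{b+h_0^{(\gamma+1)/2}}.$$
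*Uniformly in $r_n\log n\le b\le L/2$, also $R_n(\beta,\mathcal G_b)\asymp\rho_n(b)$. The rates are attained by $|\hat\beta|$ and $\hat\beta$ with $h=h_0$ and $\kappa=\log n$. In particular, for $b_n\in[0,L/2]$, we have $R_n(\beta,\mathcal G_{b_n})=O(h_0^\gamma)$ if and only if $\liminf b_n/h_0>0$.*

Both theorems are proved in Section 4.

REMARK 1. For $\nu\ge2$ and $s>\nu+1$, the rates for $\beta$ at a known point, for $|\beta|$, and for $\beta$ are
$$h_0^{\gamma},\qquad h_0^{(\gamma+1)/2},\qquad h_0^{(\gamma+2)/3}.$$
As $s\to\infty$, their exponents in $1/n$ tend to $1/2$, $1/4$ and $1/6$. For a cusp with $s=3$ the three rates are $n^{-2/7}$, $n^{-3/14}$ and $n^{-1/5}$. The first is recovered only for cusps at least of order $n^{-1/7}$.

REMARK 2. Eubank and Speckman set aside testing for the existence of a cusp. Under the conditions of Theorem 2, the separation rate for testing $\beta=0$ within $\mathcal G$ is $h_0^{(\gamma+1)/2}$. Indeed, rejecting when $|\hat\beta|>b_n/2$ is uniformly consistent against $\mathcal G_{b_n}$ if $b_n/h_0^{(\gamma+1)/2}\to\infty$. Conversely, one of the two functions in the lower bound for $b=0$ has $\beta=0$.

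For the rest of this section let $\nu=1$ and $s>2$, and write $\Delta(g)=g_+''(\tau)-g_-''(\tau)$. Whatever the value of $s$, the estimators are now computed with
$$m=2,\qquad h=n^{-1/5}\log n,\qquad \kappa=\log n. \tag{6}$$
Let $U$ be a standard normal variable and $\Phi$ its distribution function.

THEOREM 3. *Let $\nu=1$ and $s>2$, and use (6). Let $g_n\in\mathcal G$ and $\beta_n=\beta(g_n)$, and suppose that $n^{1/5}\beta_n\to\beta_\infty\in[-\infty,\infty]$ and $\Delta(g_n)\to\Delta_\infty$.*

*(a) If $0<|\beta_\infty|<\infty$ and $\Delta_\infty\ne0$, define $x>0$ by $x^2=|\beta_\infty|^5/(15\sigma^2|\Delta_\infty|^3)$. Then under $g_n$,*
$$n^{1/5}\hat\beta\xrightarrow{\mathcal D}\beta_\infty\operatorname{sgn}(x+U),\qquad n^{1/5}\tilde\beta\xrightarrow{\mathcal D}\beta_\infty\tanh(x^2+xU).$$

*(b) Otherwise $n^{1/5}(\hat\beta-\beta_n)$ and $n^{1/5}(\tilde\beta-\beta_n)$ tend to zero in probability.*

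*In both cases the second moments of $n^{1/5}(\hat\beta-\beta_n)$ and $n^{1/5}(\tilde\beta-\beta_n)$ converge to those of their limits.*

The proof is in Section 4. To state the exact constant, let $\mathcal G^D=\{g\in\mathcal G:|\Delta(g)|\le D\}$ and
$$B(x)=E\{1-\tanh(x^2+xU)\}^2,\qquad c_*=\sup_{x>0}x^{4/5}B(x).$$

THEOREM 4. *Let $\nu=1$, $s>2$ and $0<D\le2L$. Then*
$$\lim_{n\to\infty}n^{2/5}R_n(\beta,\mathcal G^D)^2=c_*\,(15\sigma^2D^3)^{2/5}.$$
*The limit is attained by $\tilde\beta$ with the choices (6), which do not involve $s$, $L$ or $D$.*

PROOF OF THEOREM 4. Any sequence in $\mathcal G^D$ has a subsequence to which Theorem 3 applies. Along it, $n^{2/5}E(\tilde\beta-\beta_n)^2$ tends either to $0$ or to
$$\beta_\infty^2B(x)=(15\sigma^2|\Delta_\infty|^3)^{2/5}x^{4/5}B(x).$$
This gives the upper bound.

For the lower bound, fix $x>0$ and define $\ell$ by $nD^2\ell^5/120=4\sigma^2x^2$. Take the pair $g_1,g_2$ of (2) and (3), with $\tau_1=1/2$ and $g_-=-g_+$. Both functions lie in $\mathcal G^D$ for large $n$. Also $y_n=\|g_1-g_2\|/(2\sigma)\to x$ and $(D\ell/2)^2=(15\sigma^2D^3x^2/n)^{2/5}$.

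Give each function prior probability $1/2$. The posterior mean of $\beta$ is $\beta(g_1)\tanh(\lambda/2)$, where $\lambda$ is the log likelihood ratio of $g_1$ to $g_2$. Under $g_1$, $\lambda/2$ is distributed as $y_n^2+y_nU$. By symmetry the Bayes risk is $(D\ell/2)^2B(y_n)$. Let $n\to\infty$ and take the supremum over $x$. Finally, comparison with the rule $\beta(g_1)\operatorname{sgn}\lambda$ gives $B(x)\le4\Phi(-x)$, so $c_*$ is finite. ■

REMARK 3. The limit depends on neither $s$ nor $L$, and the case $D=2L$ is the whole of $\mathcal G$. In Theorem 3(a), least squares gets the magnitude right but the sign wrong with limiting probability $\Phi(-x)$. Its maximal risk therefore has $\sup_x4x^{4/5}\Phi(-x)$ in place of $c_*$. Numerically this is about $0.73$, against $c_*\approx0.49$.

**4. Proofs of Main Results.** Throughout, $n$ is large and $\omega=(nh)^{-1/2}$. Unless stated otherwise, $C$, $C_0$, $C_1$ and $c$ are positive constants depending only on $\nu,s,L,\sigma$, and $C$ and $c$ may change from line to line.

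For $g\in\mathcal G$, let $P_\pm$ be the Taylor polynomials of degree $m$ of $g_\pm$ at $\tau$, and put
$$g^0=(P_-,P_+,\tau),\qquad p=P_+-P_-.$$
Then $|g(t)-g^0(t)|\le C|t-\tau|^s$, $p^{(k)}(\tau)=0$ for $k<\nu$, and $p^{(\nu)}(\tau)=\beta$. The polynomial $p$ and all its derivatives are bounded by $C$ on $[0,1]$. For an interval $J$, let $M(J)$ be the largest absolute partial sum of the $\varepsilon_i$ with $t_i\in J$.

LEMMA 1. *Let $J\subset J'\subset[0,1]$ be intervals with $|J'|\le8|J|$.*

*(a) If $Q$ is a polynomial of degree at most $m$, then $\sup_{J'}|Q^{(k)}|\le C|J|^{-k}\sup_J|Q|$. If $n|J|\ge C_0$, then also $\sup_J|Q|\le C(n|J|)^{-1/2}\|Q\|_J$.*

*(b) If $F$ consists of at most five polynomial pieces of degree at most $m$, then $|\langle\varepsilon,F\rangle_J|\le CM(J)\sup_J|F|$. If $n|J|\ge1$, then $P\{M(J)>y\sqrt{n|J|}\}\le4e^{-y^2/(4\sigma^2)}$.*

PROOF. The first bound is equivalence of norms on polynomials, after rescaling. With $k=1$ it shows that $|Q|\ge\frac12\sup_J|Q|$ on a subinterval of length $c|J|$, which gives the second. In (b), the total variation of $F$ is at most $C\sup_J|F|$, and we sum by parts. The tail bound is Lévy's inequality. ■

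The next lemma applies to all fits, so that it covers the mirror fit. For $G=(Q_-,Q_+,u)\in\mathcal S(W)$ put
$$\Lambda(G)=\{\|z-G\|_W^2-\|z-\hat g_W\|_W^2\}/(2\sigma^2)\ge0.$$
Let $I$ be the interval between $\tau$ and $u$, and let $\ell=|u-\tau|$.

LEMMA 2. *Let $W$ be a window with $\tau\in W^\circ$. There is a random variable $\xi_W\ge1$, with $P(\xi_W>y)\le Ce^{-y^2/C}$, such that the following hold for every $G\in\mathcal S(W)$, with $Z=\xi_W+h^s/\omega+\sqrt{\Lambda(G)}$:*
$$\sup_W|Q_\pm^{(k)}-P_\pm^{(k)}|\le CZ\omega h^{-k},\qquad 0\le k\le m, \tag{7a}$$
$$\sup_I|p^{(k)}|\le CZn^{-1/2}\ell^{-k-1/2},\qquad 0\le k\le m, \tag{7b}$$
$$|p^{(k)}(u)|\le CZ\omega h^{-k},\qquad 0\le k<\nu. \tag{7c}$$

PROOF. All norms and inner products are over $W$. Put $v=G-g^0$. Since $g^0\in\mathcal S(W)$, we have $\|z-G\|^2\le\|z-g^0\|^2+2\sigma^2\Lambda(G)$. As $\|g-g^0\|\le Ch^s/\omega$, it follows that
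$$\|v\|^2\le2\langle\varepsilon,v\rangle+C\|v\|h^s/\omega+2\sigma^2\Lambda(G). \tag{8}$$
Write $v=v_1+v_2$, where
$$v_1=(Q_--P_-)1_{\{t<u\}}+(Q_+-P_+)1_{\{t\ge u\}},\qquad v_2=p\,(1_{\{t\ge u\}}-1_{\{t\ge\tau\}}).$$
On the two components of $W\setminus W^\circ$, $v$ equals $Q_--P_-$ and $Q_+-P_+$ respectively. By Lemma 1(a),
$$\sup_W|Q_\pm^{(k)}-P_\pm^{(k)}|\le C\|v\|\omega h^{-k}. \tag{9}$$
Hence $\|v_1\|\le C\|v\|$, and so $\|v_2\|\le C_1\|v\|$. Lemma 1(b) gives $|\langle\varepsilon,v_1\rangle|\le C\omega M(W)\|v\|$.

The polynomial $p$ is not random. As $u$ moves away from $\tau$ in either direction, $\langle\varepsilon,v_2\rangle$ therefore has independent centered Gaussian increments and variance $\sigma^2\|v_2\|^2$. Put $a=1/(4C_1^2)$ and
$$\eta=\sup_{u\in W^\circ}\{\langle\varepsilon,v_2\rangle-a\|v_2\|^2\}\ge0.$$
In each direction, $\exp\{2a\sigma^{-2}(\langle\varepsilon,v_2\rangle-a\|v_2\|^2)\}$ is a martingale with mean one. The maximal inequality gives $P(\eta>y)\le2e^{-2ay/\sigma^2}$. Moreover $2\langle\varepsilon,v_2\rangle\le2\eta+\|v\|^2/2$. Inserting these bounds in (8) yields $\|v\|\le CZ$, with $\xi_W=1+\omega M(W)+\sqrt\eta$.

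Now (9) gives (7a). This implies (7c), because $q^{(k)}(u)=0$ for $k<\nu$. If $n\ell\ge C_0$, then (7b) follows from Lemma 1(a) and $\|v_2\|\le CZ$. If $n\ell<C_0$, it holds because $p^{(k)}$ is bounded and $Z\ge1$. ■

LEMMA 3. *Suppose that $h^s/\omega\le\sqrt{\log n}$ and $\kappa\ge K\sqrt{\log n}$, with $K$ sufficiently large. For each $g\in\mathcal G$ there are an event $\mathcal E$ with $P(\mathcal E)\ge1-n^{-2}$ and a random variable $\xi\ge1$ with $P(\xi>y)\le Ce^{-y^2/C}$ such that, on $\mathcal E$, $\xi\le C\sqrt{\log n}$ and:*

*(a) if no window is flagged, then $|\beta|\le C\kappa\omega h^{-\nu}$;*

*(b) otherwise $[\tau-h,\tau+h]\subset V^\circ$, and (7a)–(7c) hold on $V$ with $\xi$ in place of $\xi_V$.*

PROOF. If $\tau\notin W_j$, then $g$ agrees on $W_j$ with a single member of $\Sigma(s,L)$. The proof of Lemma 2 applies with both pieces equal to this function, with $jh$ in place of $\tau$, and with $p=0$. The fit on $W_j$ thus satisfies $\sup_{W_j}|q|\le C(\xi_{W_j}+\sqrt{\log n})\omega$.

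Choose $j_0$ with $\tau\in W_{j_0}^\circ$. Let $\xi$ be the maximum of $\xi_{V_j}$ over the at most five $j$ with $\tau\in W_j$. Let $\mathcal E$ be the event that $\xi$, $\xi_{W_{j_0}}$ and all $\xi_{W_j}$ with $\tau\notin W_j$ are at most $C\sqrt{\log n}$. For suitable $C$, the union bound gives $P(\mathcal E)\ge1-n^{-2}$.

If $K$ is large, then on $\mathcal E$ every flagged window contains $\tau$, which proves (b). If $W_{j_0}$ is not flagged, (7a) gives $\sup_{W_{j_0}}|p|\le C\kappa\omega$, and (a) follows from Lemma 1(a). ■

The next two lemmas bound the change in $p^{(\nu)}$ between the true and the fitted location. We will use the inequality
$$\min(\ell^r,A\ell^{-k})\le A^{r/(r+k)},\qquad \ell,A,r,k>0. \tag{10}$$

LEMMA 4. *Whenever (7b) and (7c) hold, $|p^{(\nu)}(u)-\beta|\le CZn^{-1/(2\nu+3)}$. If in addition $\nu\ge2$ and $h=h_0$, then $|p^{(\nu)}(u)-\beta|\le CZh^{(\gamma+2)/3}$.*

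PROOF. We may assume $\ell>0$. The difference is at most $C\ell$, and by (7b) it is at most $CZn^{-1/2}\ell^{-\nu-1/2}$. The first claim follows from (10).

For the second, note that $\omega=h^s$ and $\ell\le6h$. Let $\mathcal L_r$ be the Legendre polynomial of degree $r$ transferred to $I$. Then $|\mathcal L_r|\le1$ and $|\mathcal L_r^{(j)}|\le C\ell^{-j}$ on $I$. Expand
$$p^{(\nu)}=\sum_{r=0}^{m-\nu}a_r\mathcal L_r,\qquad a_r=\frac{2r+1}{\ell}\int_Ip^{(\nu)}\mathcal L_r .$$
Then $|p^{(\nu)}(u)-\beta|\le2\sum_{r\ge1}|a_r|$. Since $\mathcal L_r$ is orthogonal to polynomials of lower degree, Taylor's theorem gives $|a_r|\le C\ell^r$.

Suppose first that $1\le r\le\nu-1$. Integrating by parts $r+1$ times,
$$\int_\tau^up^{(\nu)}\mathcal L_r=\sum_{j=0}^r(-1)^j\Big[p^{(\nu-1-j)}\mathcal L_r^{(j)}\Big]_\tau^u .$$
The terms at $\tau$ vanish, and (7c) bounds those at $u$. Thus
$$|a_r|\le CZ\sum_{j=0}^rh^{\gamma}(h/\ell)^{j+1}\le CZh^{\gamma+r+1}\ell^{-r-1}.$$
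By (10), $|a_r|\le CZh^{(\gamma+r+1)r/(2r+1)}\le CZh^{(\gamma+2)/3}$.

Suppose next that $r\ge\nu$. By (7b), $|a_r|\le CZn^{-1/2}\ell^{-\nu-1/2}$, so (10) gives
$$|a_r|\le CZn^{-r/(2r+2\nu+1)}\le CZn^{-\nu/(4\nu+1)}\le CZn^{-2/9}.$$
This suffices, since $h^{(\gamma+2)/3}\ge h^{s/3}\ge n^{-1/6}$. ■

LEMMA 5. *If $\nu\ge1$ and (7b) and (7c) hold, then $|p^{(\nu)}(u)^2-\beta^2|\le CZ\omega h^{1-\nu}$.*

PROOF. Put
$$F=(p^{(\nu)})^2+2\sum_{j=1}^\nu(-1)^jp^{(\nu-j)}p^{(\nu+j)}.$$
As in Lagrange's identity, the derivative telescopes to $F'=2(-1)^\nu p\,p^{(2\nu+1)}$. Since $F(\tau)=\beta^2$, (7b) gives
$$|F(u)-\beta^2|\le C\ell\sup_I|p|\le CZ(\ell/n)^{1/2}\le CZ\omega h.$$
By (7c), $|F(u)-p^{(\nu)}(u)^2|\le CZ\omega h^{1-\nu}$. ■

The last lemma supplies pairs for the lower bounds. Fix an infinitely differentiable function $\chi$ that is supported in $[-1,1]$ and equals $1$ near $0$. Put $\varphi(y)=y^\nu\chi(y)1_{\{y\ge0\}}$.

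LEMMA 6. *Let $h=h_0$, $\tau_1=1/2$ and $\tau_2=\tau_1+\ell$, where $1/n\le\ell\le h$. Let $p\in\Sigma(s,3L/4)$ be any polynomial such that*
$$p^{(k)}(\tau_1)=0\ \text{ and }\ |p^{(k)}(\tau_2)|\le ch^{s-k}\quad(k<\nu),\qquad \sqrt{n\ell}\sup_{[\tau_1,\tau_2]}|p|\le c. \tag{11}$$
*If $c$ is small enough, there are $g_1,g_2\in\mathcal G$ with $\beta(g_i)=p^{(\nu)}(\tau_i)$ and $\|g_1-g_2\|\le\sigma$.*

PROOF. Let
$$f(t)=\chi\Big(\frac{t-\tau_2}h\Big)\sum_{k<\nu}p^{(k)}(\tau_2)\frac{(t-\tau_2)^k}{k!}.$$
By (11), $f(t)=h^sF((t-\tau_2)/h)$, where $F$ and its first $m+1$ derivatives are bounded by $Cc$. Hence $f\in\Sigma(s,Cc)$ and $\|f\|\le Cc$. At $\tau_2$ the derivatives of $p-f$ of order less than $\nu$ vanish, and $f^{(\nu)}(\tau_2)=0$. Take $g_1=p1_{\{t\ge\tau_1\}}$ and $g_2=(p-f)1_{\{t\ge\tau_2\}}$. Then
$$\|g_1-g_2\|^2\le2n\ell\sup_{[\tau_1,\tau_2]}p^2+\|f\|^2\le Cc^2.\quad■$$

If $\|g_1-g_2\|\le\sigma$, every test between $g_1$ and $g_2$ has average error probability at least $\Phi(-1/2)$. For any functional $\theta$ and any class $\mathcal F$ containing both functions, it follows that
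$$R_n(\theta,\mathcal F)\ge\tfrac12\Phi(-1/2)^{1/2}\,|\theta(g_1)-\theta(g_2)|. \tag{12}$$

In each upper bound below, the conditions of Lemma 3 hold and $\sqrt{\log n}\,\omega h^{-\nu}\to0$. By (7a), the truncation in $\hat\beta$ is then inactive on $\mathcal E$. The complement of $\mathcal E$ contributes $O(n^{-2}\log^2n)$ to each mean squared error, which is negligible. We therefore argue on $\mathcal E$.

PROOF OF THEOREM 1. Consider first $s\le\nu+1$. Then $m=\nu$, so $p^{(\nu)}\equiv\beta$. Whether or not a window is flagged, Lemma 3 and (7a) give $|\hat\beta-\beta|\le C\sqrt{\log n}\,\omega h^{-\nu}=Cr_n$.

For the lower bound, keep the same $h$, let $N=\lfloor1/(4h)\rfloor$, and put
$$g_j(t)=ch^s\varphi\big((t-\tfrac14-2jh)/h\big),\qquad j=1,\dots,N.$$
For small $c$ these functions lie in $\mathcal G$. They have disjoint supports, $\beta(g_j)=c\,\nu!\,r_n$, and $\|g_j\|^2\le Cc^2\log n$. The chi-squared divergence of the uniform mixture of their laws from the law under $g=0$ is
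$$N^{-2}\sum_j\big(e^{\|g_j\|^2/\sigma^2}-1\big)\le N^{-1}n^{Cc^2/\sigma^2}.$$
This tends to zero for small $c$. So no test separates $g=0$ from the mixture, and $R_n(\beta,\mathcal G)$ is at least a constant multiple of $r_n$.

Now let $s>\nu+1$ and $h=h_0$. Then $h^\gamma\log n=o(r_n)$. If no window is flagged, Lemma 3(a) gives $|\hat\beta-\beta|=|\beta|\le r_n$. Otherwise apply (7a) and Lemma 4 to $\hat g$, for which $Z\le2\xi$. In either case,
$$|\hat\beta-\beta|\le C\xi r_n\quad\text{on }\mathcal E. \tag{13}$$
Since $E\xi^2\le C$, the upper bound follows.

For the lower bound take $\ell=r_n$. The identity
$$(s-\nu+2)(2\nu+3)-(6s+3)=(2\nu-3)(s-\nu-1)$$
shows that $\ell\le n^{-1/(2\nu+3)}\le h$ for $\nu\ge2$, and this is clear for $\nu\le1$. Let $p$ satisfy
$$p^{(\nu)}(t)=c(t-\tau_1-\ell/2),\qquad p^{(k)}(\tau_1)=0\quad(k<\nu).$$
For small $c$ it lies in $\Sigma(s,3L/4)$. On $[\tau_1,\tau_2]$ we have $|p^{(k)}|\le c\ell^{\nu+1-k}$ for $k\le\nu$, which gives the last condition in (11). If $\nu\ge1$, then $p^{(\nu-1)}(\tau_2)=0$. If $0\le k\le\nu-2$, then
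$$|p^{(k)}(\tau_2)|\le c\ell^3h^{\nu-2-k}=ch^{s-k}.$$
Thus Lemma 6 applies. The two jumps are $\mp cr_n/2$, and (12) completes the proof. ■

PROOF OF THEOREM 2. Write $h=h_0$. If $|y^2-\beta^2|\le A$ and $|\beta|\ge b$, then $\big||y|-|\beta|\big|\le\min(\sqrt A,A/b)$. If a window is flagged, Lemma 5 and (7a) therefore give
$$\big||\hat\beta|-|\beta|\big|\le C\xi\big\{h^\gamma+\min(h^{(\gamma+1)/2},h^{\gamma+1}/b)\big\}\le C\xi\rho_n(b).$$
If none is flagged, then $b\le|\beta|\le Ch^\gamma\log n\le h^{(\gamma+1)/2}$, so the error $|\beta|$ is at most $2\rho_n(b)$. This proves the upper bound for $|\beta|$. If $b\ge r_n\log n$, then (13) and $\xi\le C\sqrt{\log n}$ show that $\hat\beta$ has the sign of $\beta$ on $\mathcal E$. The same bound then holds for $\beta$.

Since $R_n(\beta,\mathcal G_b)\ge R_n(|\beta|,\mathcal G_b)$, it remains to bound the latter from below. Suppose that $b\le h$. For small $c\le1$, take
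$$\ell=\frac{ch^{\gamma+1}}{b+h^{(\gamma+1)/2}},\qquad p^{(\nu)}(t)=b+c(t-\tau_1),\qquad p^{(k)}(\tau_1)=0\quad(k<\nu).$$
Then $ch^\gamma/2\le\ell\le h^{(\gamma+1)/2}\le h$. Hence $\ell\asymp\rho_n(b)$ and $(b+\ell)\ell\le ch^{\gamma+1}$. On $[\tau_1,\tau_2]$ and for $k<\nu$,
$$|p^{(k)}|\le(b+\ell)\ell^{\nu-k}\le ch^{s-k}.$$
As $\sqrt{n\ell}\,h^s\le1$, this verifies (11). The functions of Lemma 6 have jumps $b$ and $b+c\ell$, and (12) applies.

If $h<b\le L/2$, then $\rho_n(b)\asymp h^\gamma$. Apply (12) to
$$g_1(t)=b(t-\tfrac12)_+^\nu/\nu!,\qquad g_2(t)=g_1(t)+ch^s\varphi\big((t-\tfrac12)/h\big).$$
For small $c$ these lie in $\mathcal G_b$, their jumps differ by $c\,\nu!\,h^\gamma$, and $\|g_1-g_2\|\le\sigma$.

The final assertion of the theorem follows because $h^{(\gamma+1)/2}$ and $r_n\log n$ are both $o(h)$. ■

PROOF OF THEOREM 3. Since $\Sigma(s,L)\subset\Sigma(3,L)$ for $s>3$, we may assume $2<s\le3$. Put $\delta=n^{-1/5}$. Then
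$$\omega=\delta^2/\sqrt{\log n},\qquad h^s/\omega\to0.$$
We suppress the index $n$ on $g$, $\tau$, $\beta$ and $\Delta$. Here
$$p(t)=(t-\tau)\{\beta+\Delta(t-\tau)/2\}. \tag{14}$$

*Moments.* If no window is flagged, both estimators vanish and $|\beta|\le C\delta/\sqrt{\log n}$. Otherwise (7a) and Lemma 4 give
$$|\beta(G)-\beta|\le C\big(\xi+\sqrt{\Lambda(G)}\big)\delta,\qquad G\in\mathcal S(V). \tag{15}$$
When the mirror fit is used, $\Lambda=\Lambda(\check g)$ and
$$\tilde\beta-\beta=(1-w)(\hat\beta-\beta)+w(\beta(\check g)-\beta),\qquad w=(1+e^\Lambda)^{-1}\le e^{-\Lambda}. \tag{16}$$
Hence both estimators are within $C\xi\delta$ of $\beta$ on $\mathcal E$. As $E\xi^4\le C$, convergence of the second moments will follow from convergence in distribution.

*The case $\beta_\infty=0$.* By Lemma 5 and (7a),
$$|\tilde\beta|\le|\hat\beta|\le|\beta|+C\xi(\sqrt\omega+\omega/h)=o_p(\delta).$$

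*Two types of fit.* From now on $\beta_\infty\ne0$, and constants may depend on the sequence $g_n$. Then $|\beta|\ge c\delta$, so some window is flagged on $\mathcal E$. Define $x_n\in(0,\infty]$ by $x_n^2=n|\beta|^5/(15\sigma^2|\Delta|^3)$. If $\Delta\ne0$, let $\tau^*=\tau-2\beta/\Delta$ be the second zero of $p$, at which $p'(\tau^*)=-\beta$.

Every $G\in\mathcal S(V)$ satisfies $|p(u)|\le CZ\omega$ by (7c). Say that $G$ has *type I* if $|\beta+\Delta(u-\tau)/2|\ge|\beta|/2$. Then (14) and (7a) give
$$|u-\tau|+|\beta(G)-\beta|\le CZ\omega/\delta. \tag{17}$$
Otherwise $G$ has *type II*. Then $\Delta\ne0$ and $|u-\tau|\ge|\beta/\Delta|$, so $|p(u)|\ge|\beta||u-\tau^*|/2$. Also (7b) with $k=1$ gives $|\beta|\le CZn^{-1/2}|\Delta/\beta|^{3/2}$. For type II we thus have
$$|u-\tau^*|+|\beta(G)+\beta|\le CZ\omega/\delta,\qquad x_n\le CZ. \tag{18}$$
Note that $\omega/\delta=o(\delta)$.

*The rest of (b).* Here $x_n\to\infty$. For $\hat g$ we have $Z=O_p(1)$, so $\hat g$ has type I with probability tending to one. By (17), $\hat\beta-\beta=o_p(\delta)$. If $\check g$ has type I, the last term of (16) is at most $C\xi\omega/\delta$ in absolute value. If it has type II, then (15) and (18) bound that term by
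$$Ce^{-\Lambda}(\xi+\sqrt\Lambda)^2\delta/x_n\le C\xi^2\delta/x_n .$$
Both bounds are $o_p(\delta)$, which proves (b).

*Part (a).* Now $x_n\to x$ and $|\tau^*-\tau|\asymp\delta$. By (17) and (18), the pair $(\hat\tau,\hat\beta)$ is within $O_p(\omega/\delta)$ of either $(\tau,\beta)$ or $(\tau^*,-\beta)$. By (7a), $\hat q''=\Delta+O_p(\omega/h^2)$, and $\omega/h^2\to0$. The other zero of $\hat q$ is $\hat\tau-2\hat\beta/\hat q''$. Since $\delta\omega/h^2\le\omega/\delta$, it is within $O_p(\omega/\delta)$ of the other zero of $p$. By Lemma 3(b) and $\delta=o(h)$, it lies in $V^\circ$ with probability tending to one, and the mirror fit is then used.

Label the two fits $G_1$ and $G_2$ so that their knots satisfy $u_1-\tau=O_p(\omega/\delta)$ and $u_2-\tau^*=O_p(\omega/\delta)$. Then $\beta(G_1)=\beta+o_p(\delta)$. Put
$$\lambda=\{\|z-G_2\|_V^2-\|z-G_1\|_V^2\}/(2\sigma^2).$$
Whichever of the two fits is $\hat g$, we have for $\lambda\ne0$
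$$\hat\beta=\beta(G_1)\operatorname{sgn}\lambda,\qquad \tilde\beta=\beta(G_1)\tanh(\lambda/2). \tag{19}$$

It remains to find the limit law of $\lambda$. Let
$$d=G_1-G_2=\hat q\,(1_{\{t\ge u_1\}}-1_{\{t\ge u_2\}}),\qquad d^0=p\,(1_{\{t\ge\tau\}}-1_{\{t\ge\tau^*\}}).$$
Let $J$ be the nonrandom interval with center $\tau$ and radius $2|\tau^*-\tau|$. With probability tending to one, it contains the supports of $d$ and $d^0$ and lies in $V$. On $J$ we have $|p'|\le C\delta$. Hence $|p|=O_p(\omega)$ between $\tau$ and $u_1$, and between $\tau^*$ and $u_2$. Combining this with (7a) for $\hat g$, and with $\sup_J|g-g^0|\le C\delta^s=o(\omega)$, we obtain
$$\sup_J|d-d^0|+\sup_J|g-G_1|=O_p(\omega).$$
Now $\omega\sqrt{n|J|}\to0$. Therefore $\|d-d^0\|_J$ and $\|g-G_1\|_J$ are $o_p(1)$, and by Lemma 1(b) so is $\langle\varepsilon,d-d^0\rangle_J$. The calculation in (3) gives $\|d^0\|^2\to4\sigma^2x^2$. Since $d^0$ is not random,
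$$\lambda=\frac{2\langle z-G_1,d\rangle_V+\|d\|_V^2}{2\sigma^2}=\frac{\langle\varepsilon,d^0\rangle}{\sigma^2}+\frac{\|d^0\|^2}{2\sigma^2}+o_p(1)\xrightarrow{\mathcal D}2xU+2x^2 .$$
The limit has no atom at zero, so (a) follows from (19). ■
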